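# The Limits of Sparse and Low-Rank Screening for Gene–Gene Interactions

Claude

*Autonomous unpublished manuscript*

**Summary.** Low-rank models are used to screen for gene–gene interactions in the hope of detecting weaker effects than sparsity alone allows. We determine how much weaker these effects can be in the worst case. The setting has $p$ independent common variants with known allele frequencies, normal errors of known variance, at most $q$ interactions forming a matrix of rank at most $r$, where $r\ge2$, and at least $(p+q)\log^9p$ subjects. For $q\le p$, we find the exact asymptotic signal threshold for retaining every interaction under any polynomial budget of false positives, except at one boundary exponent. Low rank reduces the required sample size by a factor of at most 4, and by at most $(9-4\sqrt2)/2\approx1.67$ when no false positive is allowed. Both factors are attained. A new procedure reaches the threshold, in polynomial time whenever at most $p$ false positives are allowed. The threshold for exact recovery is extended to all $q\le rp$.

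**Key words:** Gene–gene interactions; Minimax lower bound; Minimum rank; Phase transition; Sparsity; Sure screening.

## 1. Introduction

A search for gene–gene interactions (G×G) among $p$ loci must examine about $p^2/2$ pairs, so structural assumptions that shrink the search are valuable. For a trait $Y$ and genotypes $g_1,\dots,g_p$, consider

$$Y=\gamma+\sum_j\xi_jg_j+\sum_{j<k}\eta_{jk}g_jg_k+\sigma\varepsilon. \tag{1}$$

Hung et al. (2016) assumed that the symmetric matrix $\boldsymbol\eta$ is both sparse and of low rank. Their sparse and low-rank (SLR) screening fits a rank-$r$ model to $n$ subjects, keeps the $n$ most significant terms in the spirit of Fan and Lv (2008), and passes them to the Lasso. For fixed $p$ and fixed effects, they showed that the low-rank step retains all true terms with probability tending to one. This leaves open how small the effects may be when $p$ is large, and how much the rank assumption contributes.

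Sharp answers exist for two other structures. Under sparsity alone, exact recovery of $q$ signals among $N$ normal scores requires means of about $\sqrt{2\log N}+\sqrt{2\log q}$ (Ji and Jin, 2012; Butucea et al., 2018). When the signals fill a single submatrix, the threshold was found by Butucea, Ingster, and Suslina (2015). For sparse low-rank matrices, Yang, Ma, and Buja (2016) gave estimation rates when few rows and columns are nonzero, and Richard, Savalle, and Vayatis (2012) gave estimation and prediction bounds under entrywise sparsity. We know of no sharp selection threshold under the assumption of Hung et al. The difficulty is that it prescribes no shape for the support.

This article finds that threshold. Three example networks give lower bounds for every procedure, including SLR screening and any refinement of it. A matching upper bound shows that no other sparse low-rank network is harder. Its proof uses a counting method from the theory of random graphs, due to Golovnev, Regev, and Weinstein (2018) and Alon et al. (2020).

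We write $\ell=\log p$, $\lambda=\sqrt{2\ell}$, and $x_+=\max(x,0)$. A set of pairs is viewed as a graph on the loci. For a graph $G$, $\deg_G(u)$ is the degree of $u$, and $N_G(U)$ is the set of loci with a neighbor in $U$. Limits are taken as $p\to\infty$, and w.h.p. means with probability tending to one, uniformly over the models considered.

Section 2 states the threshold and describes the examples. Section 3 gives the procedure, Section 4 treats denser networks, and Section 5 discusses what remains open. Proofs are in the Appendices.

## 2. Screening Threshold for the Low-Rank Model

### 2.1. *Model Specification*

We observe $n$ independent copies of (1). The $g_j$ are independent Binomial$(2,f_j)$ variables with $f_j\in[f_0,1-f_0]$ for a fixed $f_0>0$. The error $\varepsilon\sim N(0,1)$ is independent of them, and $\sigma$ and the $f_j$ are known.

Put $\kappa_j^2=2f_j(1-f_j)$ and $z_j=(g_j-2f_j)/\kappa_j$. Then

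$$Y/\sigma=\boldsymbol x^T\boldsymbol\theta+\varepsilon,$$

where $\boldsymbol x$ lists the bounded orthonormal variables $1$, $z_j$, and $z_jz_k$ for $j<k$, and $\theta_{jk}=\kappa_j\kappa_k\eta_{jk}/\sigma$.

Let $S$ be the set of pairs with $\eta_{jk}\ne0$. The class $\mathcal C(q,r,\tau)$ consists of all models, with arbitrary intercept and main effects, such that

$$|S|\le q,\qquad \operatorname{rank}(\boldsymbol\eta)\le r,\qquad \sqrt n\,|\theta_e|\ge\tau\lambda\ \text{ for all }e\in S. \tag{2}$$

The diagonal of $\boldsymbol\eta$ does not enter (1), so the rank condition need only hold for some choice of diagonal. Our examples have zero diagonal, so the theorems also hold if a zero diagonal is imposed.

A procedure returns a set $\mathcal I$ of pairs. Given an integer $m\ge1$, it *succeeds* if $S\subseteq\mathcal I$ and $|\mathcal I\setminus S|<m$. Thus $m=1$ is exact recovery. Throughout, we assume

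$$2\le r\le\min(p,q),\quad n\ge(p+q)\ell^9,\quad q=p^{a+o(1)},\quad r=p^{b+o(1)},\quad m=p^{c+o(1)},\quad 0\le c<2. \tag{3}$$

We call $\tau^*$ the *threshold* if both of the following hold.

- For $\tau>\tau^*$, some procedure succeeds w.h.p. over $\mathcal C(q,r,\tau)$.
- For $0<\tau<\tau^*$, the worst-case success probability of every procedure tends to zero.

### 2.2. *Asymptotic Threshold*

Let $s=\sqrt{2-c}$, and let $\tau_1$ be the unique solution of

$$\tau=s+\sqrt{\min\{a,\ b+(1-\tau)_+^2\}}. \tag{4}$$

Explicitly, $\tau_1=\min(s+\sqrt a,\,h)$, where

$$h=\begin{cases}s+\sqrt b,& s+\sqrt b\ge1,\\[2pt] \dfrac{1+s}{2}+\dfrac{b}{2(1-s)},& s+\sqrt b<1.\end{cases}$$

**THEOREM 1.** *Assume the model of Section 2.1, condition (3), $q\le p$, and $c\ne1+b$. The threshold is*

$$\tau^*=\begin{cases}\max\{\tau_1,\ \sqrt a+\sqrt{1+b-c}\},& c<1+b,\\ \tau_1,& c>1+b.\end{cases} \tag{5}$$

Without the rank condition the threshold is $\tau_0=s+\sqrt a$. This value is attained by thresholding the scores of Section 3 at $t_1$, and Lemma 2 gives the matching lower bound.

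For a smallest standardized effect $\theta_{\min}$, a threshold $\tau$ corresponds to $2\tau^2\log p/\theta_{\min}^2$ subjects. Within regime (3), low rank therefore divides the required sample size by $(\tau_0/\tau^*)^2$.

**COROLLARY 1.** *Under the conditions of Theorem 1:*

(i) *$(\tau_0/\tau^*)^2\le4$, with equality when $a=1$, $b=0$, and $1<c<2$.*

(ii) *For $c=0$, $(\tau_0/\tau^*)^2\le(9-4\sqrt2)/2$, with equality when $b=0$ and $\sqrt a=\sqrt2-1$.*

Part (i) follows from $h\ge(1+s)/2\ge\tau_0/2$. For part (ii), $\tau_0/\tau^*\le(\sqrt2+\sqrt a)/\max(\sqrt2,1+\sqrt a)$, with equality at $b=0$. This ratio peaks at $\sqrt a=\sqrt2-1$. Table 1 gives some values.

**Table 1.** *Thresholds computed from (5).*

| $q$ | $r$ | $m$ | $\tau_0$ | $\tau^*$ | Sample size factor |
|---|---|---|---|---|---|
| $p$ | bounded | $p^{3/2}$ | 1.71 | 0.85 | 4 |
| $p^{1/2}$ | bounded | $p^{3/2}$ | 1.41 | 0.85 | 2.75 |
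| $p^{1/2}$ | $p^{1/4}$ | $p^{3/2}$ | 1.41 | 1.21 | 1.37 |
| $p^{1/2}$ | bounded | 1 | 2.12 | 1.71 | 1.54 |
| bounded | bounded | 1 | 1.41 | 1.41 | 1 |

**REMARK 1.** *Hung et al. keep $n$ terms and use a small rank. If $r$ is bounded and $n=p^{c+o(1)}$ with $1<c<2$, the threshold for a list of that size is*

$$\min\left\{\sqrt a+\sqrt{2-c},\ \ \tfrac12\left(1+\sqrt{2-c}\right)\right\}.$$

*Low rank does not change the threshold until $\sqrt a$ reaches $(1-\sqrt{2-c})/2$. Beyond that point the threshold no longer grows with the number of interactions.*

### 2.3. *Least Favorable Networks*

If every edge meets one of $k$ given loci, then $\boldsymbol\eta$ with zero diagonal has rank at most $2k$. The lower bound uses three networks of this kind.

**(N1) Scattered pairs.** There are $\lfloor r/2\rfloor$ interactions, placed anywhere. This forces $\tau\ge s+\sqrt b$.

**(N2) Known hubs.** There are $\lfloor r/2\rfloor$ known loci that carry all the interactions. For $c<1+b$ this forces $\tau\ge\sqrt a+\sqrt{1+b-c}$.

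**(N3) Hidden hubs.** Up to $r/2$ unknown loci have about $p^d$ partners each, with $d<(1-\tau)^2$. The strongest scores of such a hub are no larger than the strongest scores of a null locus. This produces the term $(1-\tau)_+^2$ in (4).

## 3. Partner Screening for G×G Effects

The procedure rests on one consequence of low rank. If all loci in $U$ have degree at most $d$ in $S$, then

$$|N_S(U)|\le r(d+1). \tag{6}$$

Indeed, the rows of $\boldsymbol\eta$ indexed by $U$ are spanned by at most $r$ of them, each with at most $d+1$ nonzero entries. Partners of one locus should therefore be sought among the partners of other loci of comparable or smaller degree.

Split the data into parts $\mathcal D_0,\mathcal D_1,\mathcal D_2$ of sizes $n_0=n_1=\lfloor n/\sqrt\ell\rfloor$ and $n_2=n-2n_0$. Let $\widehat{\boldsymbol\theta}$ be the Lasso estimate from $\mathcal D_0$, with penalty a sufficiently large constant times $\sqrt{\ell/n_0}$. Form debiased scores in the manner of Zhang and Zhang (2014):

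$$\sqrt{n_i}\,\widehat{\boldsymbol\theta}+n_i^{-1/2}\boldsymbol X_i^T(\boldsymbol Y_i/\sigma-\boldsymbol X_i\widehat{\boldsymbol\theta}),\qquad i=1,2.$$

Denote them by $\boldsymbol Z'$ for $i=1$ and by $\boldsymbol Z$ for $i=2$. Put $K=\lceil\ell\rceil$ and $J=\lceil\ell^2\rceil$.

A *$t$-pattern* is the set of pairs given by the nonzero off-diagonal entries of a real $p\times p$ matrix that has a row basis and a column basis with at most $t$ nonzero entries in total. The matrix need not be symmetric. A *core* is a set $T$ with $K\le|T|\le q$ that is a $\lfloor4|T|/K\rfloor$-pattern. A core is *significant* if $\|\boldsymbol Z'_T\|>16\sqrt{|T|}$.

**Partner Screening**

**(P1) Core search.** Choose a graph $H$ that meets every significant core and is the support of a symmetric matrix satisfying the first two conditions in (2). Take $H$ empty if there is none. Let $U_j=\{u:2^j\le\deg_H(u)+1<2^{j+1}\}$. Let $\mathcal K_0$ contain all pairs $uv$ with $u\in U_j$ and $v\in N_H(U_j)$ for some $j$.

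**(P2) Partner search.** Let $G=\{e\notin\mathcal K_0:|Z_e|>\lambda\}$ and $D(u)=\deg_G(u)+J$. Put the pair $uv$ in $\mathcal K_1$ if, for one of its two orderings, $v$ has at least $J$ neighbors $w$ in $G$ with $D(w)\le4D(u)$.

**(P3) Selection.** Report $e$ if $|Z_e|\ge t_1$, or if $e\in\mathcal K_0\cup\mathcal K_1$ and $|Z_e|\ge t_2$, where

$$t_1^2=2\log(p^2\ell/m),\qquad t_2^2=2\{\log(rp\ell^5/m)\}_+.$$

**THEOREM 2.** *Under the conditions of Theorem 1, partner screening succeeds w.h.p. for every $\tau>\tau^*$. If $\tau>\max(\tau^*,1)$, the same holds with (P1) omitted and $\mathcal K_0=\varnothing$.*

**REMARK 2.** *Step (P1) is an exhaustive search. Without it, the procedure runs in polynomial time and needs neither $q$ nor $\tau$. This fast version is optimal whenever $\tau^*\ge1$, which includes all $c\le1$.*

## 4. Extension to Denser Networks

For exact recovery, the formula persists until $q$ reaches $rp$, which is the order of the number of parameters in the rank-$r$ model.

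**THEOREM 3.** *Assume the model of Section 2.1, condition (3), $q\le rp$, and $m=1$. The threshold is*

$$\tau^*=\max\left\{\sqrt2+\sqrt b,\ \ \sqrt a+\sqrt{1+b}\right\}.$$

The procedure attaining this bound groups pairs by estimated degree and decodes each group with the halving algorithm (Littlestone, 1988). It uses $(q,r,\tau)$ and exhaustive search.

## 5. Discussion

In regime (3) with $q\le p$, the rank assumption improves the worst-case sample size by a constant factor of at most 4. Particular networks can gain much more, as the results of Butucea et al. (2015) show for a large dense block. Large gains therefore reflect structure beyond sparsity and rank. We have not shown that SLR screening itself attains (5).

Several cases remain open. We do not know whether (5) can always be attained in polynomial time when $\tau^*<1$. The boundary $c=1+b$, screening with $q>p$ and $c>0$, and exact recovery with $q>rp$ are not covered. Linkage disequilibrium and rare variants would require a separate analysis.

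## Appendix A. The Design and the Scores

For $N$ uniformly bounded orthonormal variables, $C\delta^{-2}k\log^4N$ observations make every $k\times k$ principal submatrix of the sample Gram matrix lie within $\delta$ of the identity in operator norm, w.h.p. (Foucart and Rauhut, 2013, Theorem 12.31). By (3), the Gram matrices of the full sample and of its three parts therefore satisfy, w.h.p.,

$$\|\boldsymbol\Gamma_A-\boldsymbol I\|\le\ell^{-2}\quad\text{for all }|A|\le4(p+q). \tag{A.1}$$

By Hoeffding's inequality, the full sample also has $\max_{e\ne f}|\Gamma_{ef}|=O(\sqrt{\ell/n})$ w.h.p. We condition on genotypes with these properties.

Let $\boldsymbol W\sim N(\boldsymbol0,\boldsymbol\Gamma)$ and fix $A$ with $|A|\le p$. Then $\boldsymbol\zeta=\boldsymbol\Gamma_A^{-1/2}\boldsymbol W_A$ has independent $N(0,1)$ coordinates, and each $W_e-\zeta_e$ has standard deviation at most $\ell^{-2}$. Hence

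$$\max_{e\in A}|W_e-\zeta_e|\le1/\ell\quad\text{with probability }1-O(p^{-10}). \tag{A.2}$$

Put $\mu_e=\sqrt{n_2}\,\theta_e$ and $\pi_e=P\{|N(\mu_e,1)|>\lambda\}$.

**LEMMA 1.** *W.h.p., the following hold conditionally on $\mathcal D_0$ and the genotypes.*

(i) *$Z_e=\mu_e+W_e+O(\ell^{-3})$ and $Z'_e=\sqrt{n_1}\theta_e+W'_e+O(\ell^{-3})$, with nonrandom remainders. The vectors $\boldsymbol W$ and $\boldsymbol W'$ are independent and centered normal, with covariances satisfying (A.1). In particular,*

$$P(|Z_e-\mu_e|\ge t)\le2e^{-t^2/2}\quad\text{for }0\le t=O(\lambda). \tag{A.3}$$

(ii) *For a fixed set $A$ of at most $p$ pairs, let $E_A=\sum_{e\in A}\pi_e$. With probability $1-O(p^{-10})$,*

$$E_A/2-\ell^{3/2}\le\#\{e\in A:|Z_e|>\lambda\}\le2E_A+\ell^{3/2}.$$

*Proof.* Let $\boldsymbol w=\boldsymbol\theta-\widehat{\boldsymbol\theta}$. The vector $\boldsymbol\theta$ has at most $k=1+p+q$ nonzero entries. Under (A.1), w.h.p. $\|\boldsymbol w\|^2=O(k\ell/n_0)$ and $\|\boldsymbol w\|_1=O(k\sqrt{\ell/n_0})$ (Bickel, Ritov, and Tsybakov, 2009, Theorem 7.2).

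The remainder in (i) is $\sqrt{n_i}(\boldsymbol\Gamma_i-\boldsymbol I)\boldsymbol w$. Given $\mathcal D_0$, each coordinate is a normalized sum of independent centered terms of variance $O(\|\boldsymbol w\|^2)$ and size $O(\|\boldsymbol w\|_1)$. By Bernstein's inequality, all coordinates are w.h.p.

$$O\big(\|\boldsymbol w\|\sqrt\ell+\|\boldsymbol w\|_1\ell/\sqrt{n_i}\big)=O(\ell^{-3}).$$

For (ii), (A.2) places the count between two sums of independent indicators with thresholds $\lambda\pm2/\ell$. This shift changes each $\pi_e$ by a factor $1+o(1)$, uniformly in $\mu_e$. Chernoff's bound completes the proof. ∎

## Appendix B. Lower Bounds

Here we use the full sample and put $\mu=\tau\lambda$. Set $\sqrt n\,\theta_e=\mu$ on $S$, and set all other coordinates of $\boldsymbol\theta$ to zero. Let $\boldsymbol W=\boldsymbol X^T\boldsymbol\varepsilon/\sqrt n$.

**LEMMA 2.** *Let $S$ be a uniformly random $F$-subset of a set $\mathcal N$ of pairs, where $|\mathcal N|=p^{\nu+o(1)}$, $F=p^{\phi+o(1)}$, and $1\le F\le|\mathcal N|/2$. If $c<\nu$ and $\tau<\sqrt\phi+\sqrt{\nu-c}$, then the success probability of every procedure tends to zero.*

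*Proof.* Choose $c'\in(c,\nu)$ with $\tau<\sqrt\phi+\sqrt{\nu-c'}$. By (A.1), the Sudakov–Fernique inequality, and Gaussian concentration, any fixed nonempty $A$ has $\max_AW_e\ge\sqrt{2\log|A|}-o(\lambda)$ w.h.p. By symmetry, some $e\in S$ has $W_e\le-(\sqrt\phi-o(1))\lambda$ w.h.p.

Divide $\mathcal N\setminus S$ into $\lceil p^{c'}\rceil$ nearly equal groups. By Markov's inequality, w.h.p. at least half of them contain a pair $f$ with $W_f\ge(\sqrt{\nu-c'}-o(1))\lambda$. Replacing $e$ by such an $f$ changes the log-likelihood by

$$\mu(W_f-W_e)-\mu^2\{1+o(1)\}>0.$$

Call an $F$-set *improvable* if at least $p^{c'}/2$ different pairs can each be swapped into it with a gain in likelihood. We have shown that $S$ is improvable w.h.p.

Now fix the data and the output $\mathcal I$. Success requires $|\mathcal I|<F+m$. Each improvable $S\subseteq\mathcal I$ then has at least $p^{c'}/2-m$ likelier neighbors $S'=(S\setminus\{e\})\cup\{f\}$ with $f\notin\mathcal I$. A given $S'$ arises from at most $m$ sets $S$, since $f$ is its only element outside $\mathcal I$ and $e\in\mathcal I\setminus S'$. So the improvable subsets of $\mathcal I$ have total posterior probability at most $m/(p^{c'}/2-m)\to0$. ∎

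For (N1), let $\mathcal N$ contain all pairs and let $F=\lfloor r/2\rfloor$. Then $(\phi,\nu)=(b,2)$.

For (N2), let $\mathcal N$ join $\lfloor r/2\rfloor$ fixed loci to $\lfloor p/2\rfloor$ others, and let $F=\min(q,\lfloor|\mathcal N|/2\rfloor)$. Since $q\le rp$, we have $(\phi,\nu)=(a,1+b)$.

These two cases prove the lower bound in Theorem 3. For Theorem 1 it remains to treat (N3).

**LEMMA 3.** *If $q\le p$ and $s+\sqrt b\le\tau<\tau_1$, the worst-case success probability of every procedure tends to zero.*

*Proof.* By (4), $b\le(\tau-s)^2<\min\{a,b+(1-\tau)_+^2\}$. Thus $\tau<1$, $c>1$, and $b<1$. Choose $d$, and then $y\in(0,s)$, so that

$$(\tau-s)^2-b<d<\min\{a-b,\ (1-\tau)^2,\ \tau^2\},\qquad b+d>(\tau-y)^2.$$

Note that $0<d<1/4$. Since $q\le m$ for large $p$, we may assume that $|\mathcal I|\le2m$ always.

*The prior.* Fix disjoint sets $U,V$ of $N=\lfloor p/2\rfloor$ loci. Under $P_k$, choose $k$ hubs uniformly from $U$. Join each hub independently to each locus of $V$ with probability $\vartheta=p^{d-1}$. Let $F=1$ if $b=0$ and $F=\lfloor r/2\rfloor$ otherwise. Since $b+d<a$, the models drawn under $P_F$ and $P_{F-1}$ lie in $\mathcal C(q,r,\tau)$ w.h.p.

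Under $P_{F-1}$, take a non-hub $u\in U$ and a set $T\subseteq V$. Adding the edges $uT=\{uv:v\in T\}$ gives the likelihood ratio

$$L_u(T)=\exp\Big(\mu\sum_{v\in T}W_{uv}-\frac{\mu^2}{2}\sum_{v,v'\in T}\Gamma_{uv,uv'}\Big).$$

Let $Q(T)=\vartheta^{|T|}(1-\vartheta)^{N-|T|}$, and define

$$L_u^{\rm out}=\sum_{uT\not\subseteq\mathcal I}Q(T)L_u(T),\qquad L_u^{\rm in}=\sum_{uT\subseteq\mathcal I,\ |T|\le p^d}Q(T)L_u(T).$$

Let $\mathcal E$ be the event that exactly one hub has an edge outside $\mathcal I$. Summing over the identity of that hub and changing measure gives

$$P_F(\mathcal E)=E_{F-1}\Big[1\{S\subseteq\mathcal I\}\,\frac{F}{N-F+1}\sum_{u\text{ non-hub}}L_u^{\rm out}\Big]. \tag{B.1}$$

*One hub is undetectable.* For $0<d<1/4$ and $\tau'<1-\sqrt d$, the $N$-fold products of $N(0,1)$ and $(1-\vartheta)N(0,1)+\vartheta N(\tau'\lambda,1)$ have total variation distance tending to zero (Ingster, 1997; Donoho and Jin, 2004). Take such a $\tau'>\tau$.

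Multiply the observed $N$-vector by $(\tau/\tau')\boldsymbol\Gamma_{uV}$. Then add independent centered normal noise with covariance $\boldsymbol\Gamma_{uV}-(\tau/\tau')^2\boldsymbol\Gamma_{uV}^2$, which is positive definite by (A.1). The two resulting laws have likelihood ratio $\sum_TQ(T)L_u(T)$, so this sum tends to one in mean. Its terms with $|T|>p^d$ have total expectation $o(1)$. Hence, for each non-hub $u$, w.h.p.

$$L_u^{\rm in}+L_u^{\rm out}\ge1-o(1). \tag{B.2}$$

*The list omits plausible edges.* By (A.2), each non-hub $u$ has w.h.p. at least $p^{1-y^2-o(1)}$ pairs $uv$ with $W_{uv}\ge y\lambda$. Since $y^2<2-c$, the list can contain half of these pairs for only $o(p)$ such loci. By Markov's inequality, w.h.p. all but $o(p)$ non-hubs satisfy (B.2) and have $p^{1-y^2-o(1)}$ such pairs outside $\mathcal I$.

Fix one of these loci. Adding one of these omitted pairs to a set $T$ counted in $L_u^{\rm in}$ multiplies $Q(T)L_u(T)$ by at least

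$$\vartheta\exp\big\{\mu y\lambda-\mu^2\Gamma_{uv,uv}/2-O(\mu^2p^d\sqrt{\ell/n})\big\}=p^{\,d-1+2\tau y-\tau^2+o(1)}.$$

The sets so obtained are distinct, because the added pair is the only one outside $\mathcal I$. Therefore $L_u^{\rm out}\ge\omega L_u^{\rm in}$ for a nonrandom $\omega=p^{\,d-(\tau-y)^2-o(1)}$. Together with (B.1) and (B.2), this yields

$$P_F(\mathcal E)\ge\frac{F\omega}{1+\omega}\big\{P_{F-1}(S\subseteq\mathcal I)-o(1)\big\}.$$

If $b>0$, then $F\omega/(1+\omega)\to\infty$, so $P_{F-1}(S\subseteq\mathcal I)\to0$. If $b=0$, then $\omega\to\infty$ and $S$ is empty under $P_0$, so $P_1(\mathcal E)\to1$. ∎

## Appendix C. Proof of Theorem 2

Theorem 2 also supplies the upper bound in Theorem 1. The next two lemmas are versions of results of Alon et al. (2020) and Golovnev et al. (2018), respectively. We include their short proofs.

**LEMMA 4.** *For $p\ge4$ and $t\ge1$, there are at most $p^{6t}$ $t$-patterns.*

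*Proof.* The positions of the nonzero entries in the two bases can be chosen in at most $(2p^2+1)^t$ ways. Let $\boldsymbol R$ hold the basis rows and $\boldsymbol C$ the basis columns. Their intersection $\boldsymbol M_0$ is invertible, and the matrix equals $\boldsymbol C\boldsymbol M_0^{-1}\boldsymbol R$. Its zeros are those of $\boldsymbol C\operatorname{adj}(\boldsymbol M_0)\boldsymbol R$, whose $p^2$ entries are polynomials of degree at most $p+1$ in at most $t$ variables.

Any $k$ polynomials of degree at most $d$ in $t$ variables have at most $\binom{kd+t}{t}\le(kd+1)^t$ zero patterns (Rónyai, Babai, and Ganapathy, 2001). Multiplying the two bounds proves the claim. ∎

**LEMMA 5.** *If $S$ contains a matching $u_iv_i$, $1\le i\le rK$, then $S$ contains a core all of whose edges have the form $u_iv_j$.*

*Proof.* The matrix $\boldsymbol M=(\eta_{u_iv_j})$ has nonzero diagonal and rank at most $r$. Choose a minimal nonempty index set $I$ whose principal submatrix $\boldsymbol M_I$ has rank $\rho\le|I|/K$. Then $\rho\ge1$, and minimality gives $|I|=K\rho$. Let $T$ be the support of $\boldsymbol M_I$, so that $K\le|T|\le q$.

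Give each $i\in I$ a weight equal to the number of nonzero entries in row $i$ of $\boldsymbol M_I$ plus the number in column $i$. The weights sum to $2|T|$. Order $I$ by increasing weight.

By minimality, for $1\le j\le\rho$ the first $(j-1)K+1$ indices give a submatrix of rank at least $j$. So a greedily chosen row basis has its $j$th row among these indices. The weight of that row is at most the average weight in the $j$th block of $K$ consecutive indices. The basis thus has at most $2|T|/K$ nonzero entries. The same holds for columns. ∎

The next lemma is the main structural step. It uses only a vanishing fraction of the sample and holds for every $\tau>0$.

**LEMMA 6.** *W.h.p., $|\mathcal K_0|\le2r(p+2q)$, and some set of $O(r\ell^2)$ loci meets every edge of $S\setminus\mathcal K_0$.*

*Proof.* By Lemma 4 there are at most $e^{24j}$ cores of size $j$. For each such core, (A.1) gives

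$$P(\|\boldsymbol W'_T\|^2>220j)\le P(\chi_j^2>110j)\le e^{-27j}.$$

Summing over $j\ge K$, w.h.p. every core satisfies $\|\boldsymbol Z'_T-\sqrt{n_1}\boldsymbol\theta_T\|\le16\sqrt{|T|}$. Then no core disjoint from $S$ is significant, so $S$ is itself a valid choice of $H$. Also, $\sqrt{n_1}|\theta_e|\to\infty$ uniformly on $S$, so every core inside $S$ is significant. Hence $H$ meets every core inside $S$.

Applying (6) to $H$ gives $|N_H(U_j)|\le r2^{j+1}$. Therefore

$$|\mathcal K_0|\le\sum_u2r\{\deg_H(u)+1\}\le2r(p+2q).$$

Suppose that $S\setminus\mathcal K_0$ contains a matching of size at least $rK(1+\log_2p)$. Then $rK$ of its edges $u_iv_i$ have $u_i$ in a common class $U_j$. None of the corresponding $v_i$ lies in $N_H(U_j)$, so $H$ has no edge between these two sets of endpoints. Lemma 5 now gives a core inside $S$ that $H$ misses, a contradiction. The endpoints of a maximal matching of $S\setminus\mathcal K_0$ form the required set. ∎

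*Proof of Theorem 2.* Condition as in Lemma 1, and also on $\boldsymbol Z'$. Then $S'=S\setminus\mathcal K_0$ is fixed. Null pairs have $\pi_e\le1/p$. Edges have $\pi_e\ge\pi$, where $\pi=p^{-(1-\tau)_+^2-o(1)}$, and we may take $\pi=1/2$ when $\tau>1$. Define

$$\bar D(u)=J+\sum_{w:\,uw\in S'}\pi_{uw},\qquad \psi(v,x)=\sum_{w:\,vw\in S',\ \bar D(w)\le x}\pi_{vw}.$$

Apply Lemma 1(ii) to the pairs outside $\mathcal K_0$ at each locus. W.h.p., $\bar D(u)/2\le D(u)\le2\bar D(u)$ for all $u$.

For each ordered pair $(u,v)$, apply it also to $\{vw\in S':\bar D(w)\le\bar D(u)\}$ and to $\{vw\notin\mathcal K_0:\bar D(w)\le16\bar D(u)\}$. W.h.p., for all ordered pairs,

$$\psi(v,\bar D(u))\ge4J\ \Longrightarrow\ (u,v)\text{ passes (P2)}\ \Longrightarrow\ \psi(v,16\bar D(u))\ge1. \tag{C.1}$$

Let $B$ contain the edges of $S'$ for which the first condition fails in both orderings. Let $\mathcal K^+$ contain $\mathcal K_0$ and the pairs for which the last condition holds in some ordering. Neither set depends on $\boldsymbol W$, and (C.1) gives

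$$S\setminus B\subseteq\mathcal K_0\cup\mathcal K_1\subseteq\mathcal K^+.$$

Ordering the neighbors of a locus by $\bar D$ shows that all degrees in $B$ are below $4J/\pi$. We claim that

$$|\mathcal K^+|=O(rp\ell^4),\qquad |B|=O(r\ell^4/\pi). \tag{C.2}$$

*With (P1).* Lemma 6 gives $k=O(r\ell^2)$ loci that cover $S'$, so $|B|\le4kJ/\pi$. A locus outside the cover has all its neighbors inside it. So $\psi(v,x)$ sums to at most $kx$ over such loci, and at most $k(1+x)$ loci in all have $\psi(v,x)\ge1$. Since $\sum_u\bar D(u)\le pJ+2q=O(p\ell^2)$, (C.2) follows.

*Without (P1), for $\tau>1$.* Here $S'=S$ and $\deg_S\le2\bar D$. By (6), at most $r(2x+1)$ loci have $\psi(v,x)\ge1$. This bounds $|\mathcal K^+|$.

To bound $|B|$, take a matching $u_iv_i$ in $B$ of size at least $|B|/(16J)$, ordered by decreasing $\bar D(u_i)$. Each $v_i$ has fewer than $8J$ neighbors in $S$ among the $u_j$ with $j\ge i$. Keep the first edge, delete the later edges whose $u_j$ is adjacent to its $v_i$, and repeat. At least $|B|/(128J^2)$ edges are kept. They index a triangular submatrix of $\boldsymbol\eta$ with nonzero diagonal. Hence $|B|\le128J^2r$, proving (C.2).

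*Errors in (P3).* By (A.3), the expected number of null pairs that reach $t_1$, or lie in $\mathcal K^+$ and reach $t_2$, is $O(m/\ell)$. So w.h.p. fewer than $m$ false pairs are reported.

By (C.2), $|B|\le p^{\min\{a,\,b+(1-\tau)_+^2\}+o(1)}$. Since $t_1=(s+o(1))\lambda$ and $\tau>\tau_1$, (4) and (A.3) show that w.h.p. every edge of $B$ reaches $t_1$.

Finally, $t_2=0$ for large $p$ if $c>1+b$. If $c<1+b$, then $t_2=(\sqrt{1+b-c}+o(1))\lambda$, and $\tau>\sqrt a+\sqrt{1+b-c}$ ensures that w.h.p. every edge of $S$ reaches $t_2$. Thus all of $S$ is reported. ∎

## Appendix D. Upper Bound in Theorem 3

Let $\tau>\tau^*$ and $\delta=(\tau-\tau^*)/3$. Color each pair red or blue by an independent fair coin. We recover the blue edges, and exchanging the colors recovers the red ones.

*Degrees.* Let $G$ contain the red pairs with $|Z_e|\ge t_1$, where $m=1$. By (A.3), $G\subseteq S$ w.h.p., so in the analysis we may replace $G$ by $G\cap S$. Since $\tau>\sqrt2$, (A.2) and Chernoff's bound give $\deg_S(u)\le5\deg_G(u)+J$ for all $u$, w.h.p.

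Condition on the colors and on $\boldsymbol W_A$, where $A$ is the set of red edges of $S$. This fixes $G$. For a blue pair $e$, the conditional mean of $W_e$ is $\boldsymbol\Gamma_{eA}\boldsymbol\Gamma_A^{-1}\boldsymbol W_A$, a normal variable of variance at most $2\ell^{-4}$ by (A.1). W.h.p. all these means are at most $1/\ell$ in size. Conditioning does not increase the variance of $W_e$, so (A.3) still holds for blue pairs.

*Layers.* Put $V_j=\{u:\deg_G(u)<2^j\}$ for $0\le j\le\lceil\log_2(q/r)\rceil$. Assign each blue pair to the first $j$ for which both ends lie in $V_j$. Put the remaining blue pairs in a final layer.

At most $2q/2^j$ loci lie outside $V_j$. The principal submatrix of $\boldsymbol\eta$ on $V_j$ shows that the edges inside $V_j$ form a $2r(5\cdot2^j+J+1)$-pattern. In the final layer we use only $|S|\le q$.

By Lemma 4, each layer therefore has at most $p^{\nu+o(1)}$ pairs, and its edge set belongs to a known family $\mathcal H$ with $\log_2|\mathcal H|\le p^{\phi+o(1)}$. Uniformly over the layers, the exponents are as follows.

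| Layer | $\nu$ | $\phi$ |
|---|---|---|
| $j=0$ | $2$ | $b$ |
| $j\ge1$, with $2^j=p^x$ | $1+a-x$ | $b+x$ |
| final | $1+b$ | $a$ |

Since $a\le1+b$, the function $\sqrt{1+a-x}+\sqrt{b+x}$ increases on $0\le x\le a-b$. Hence $\sqrt\nu+\sqrt\phi\le\tau^*+o(1)$ in every layer.

*Decoding.* Put $t=(\sqrt\nu+\delta)\lambda$ and $\mu_*=\tau\lambda\sqrt{n_2/n}$. Visit the pairs of a layer in a fixed order. At each pair $e$, take a majority vote among the members of $\mathcal H$ that agree with all earlier decisions, breaking ties as "absent". Overrule a vote of "absent" only if $|Z_e|>t$. Overrule a vote of "present" only if $|Z_e|<\mu_*-t$.

Until the first error, the votes form a fixed sequence determined by $S$. At most $\log_2|\mathcal H|$ of them are wrong, because each wrong vote eliminates at least half of the remaining family.

An error after a correct vote requires $|Z_e-\mu_e|\ge t$. An error after a wrong vote requires $|Z_e-\mu_e|\ge\mu_*-t\ge(\sqrt\phi+\delta)\lambda$. By (A.3), the probability of any error in the layer is at most

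$$p^{\nu-(\sqrt\nu+\delta)^2+o(1)}+p^{\phi-(\sqrt\phi+\delta)^2+o(1)}\le p^{-\delta^2+o(1)}.$$

There are $O(\ell)$ layers, so all blue pairs are classified correctly w.h.p. ∎

## References

Alon, N., Balla, I., Gishboliner, L., Mond, A., and Mousset, F. (2020). The minrank of random graphs over arbitrary fields. *Israel Journal of Mathematics* **235**, 63–77.

Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics* **37**, 1705–1732.

Butucea, C., Ingster, Yu. I., and Suslina, I. A. (2015). Sharp variable selection of a sparse submatrix in a high-dimensional noisy matrix. *ESAIM: Probability and Statistics* **19**, 115–134.

Butucea, C., Ndaoud, M., Stepanova, N. A., and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Annals of Statistics* **46**, 1837–1875.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics* **32**, 962–994.

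Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B* **70**, 849–911.

Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing*. New York: Birkhäuser.

Golovnev, A., Regev, O., and Weinstein, O. (2018). The minrank of random graphs. *IEEE Transactions on Information Theory* **64**, 6990–6995.

Hung, H., Lin, Y.-T., Chen, P., Wang, C.-C., Huang, S.-Y., and Tzeng, J.-Y. (2016). Detection of gene–gene interactions using multistage sparse and low-rank regression. *Biometrics* **72**, 85–94.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics* **6**, 47–69.

Ji, P. and Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *Annals of Statistics* **40**, 73–103.

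Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* **2**, 285–318.

Richard, E., Savalle, P.-A., and Vayatis, N. (2012). Estimation of simultaneously sparse and low rank matrices. In *Proceedings of the 29th International Conference on Machine Learning*.

Rónyai, L., Babai, L., and Ganapathy, M. K. (2001). On the number of zero-patterns of a sequence of polynomials. *Journal of the American Mathematical Society* **14**, 717–735.

Yang, D., Ma, Z., and Buja, A. (2016). Rate optimal denoising of simultaneously sparse and low rank matrices. *Journal of Machine Learning Research* **17**(92), 1–27.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B* **76**, 217–242.
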